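# The Range of the Partial Regression Estimate over Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

Consider the model $E(Y\mid X,B)=\alpha B+m(X)$ with bounded $X\in\mathbb R^2$, and the local linear partial regression estimate of $\alpha$ with a kernel of Epanechnikov type. We determine how far this estimate can be moved by choosing the bandwidth matrix $H$ after seeing the data. Suppose that the regression functions have bounded second derivatives, that the errors have bounded conditional moments of an order above four, and that the candidate matrices satisfy $\inf n|H|\to\infty$ and $\sup\|H\|=o(n^{-1/8})$. Suppose also that $X$ has a bounded density, positive almost everywhere on its support. Then the extreme values of the normalized estimate differ from the usual normal term by $\pm\kappa\sqrt{2\Lambda_n}$ to first order, where $\kappa$ is explicit and $\Lambda_n$ is an entropy of the candidate family. The usual normal limit holds for every selector if and only if $\Lambda_n\to0$. Sufficiency requires no density. For the scalar, diagonal and full matrices with $\|H\|\le n^{-b}$, $1/8<b<1/2$, the criterion is that the lower limit placed on $n|H|$ outgrow $1$, $\log\log n$ and $\log n$, respectively.

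*AMS subject classifications:* primary 62G08; secondary 62G20.

*Key words and phrases:* partly linear models, local linear smoother, bandwidth matrix, bandwidth snooping, metric entropy.

## 1. INTRODUCTION

Let $B$ and $Y$ be real random variables and let $X$ be a random vector in $\mathbb R^2$. Assume that
$$E(Y\mid X,B)=\alpha B+m(X),\tag{1.1}$$
with $\alpha$ and $m$ unknown. Partial regression (Speckman [15], Robinson [14]) removes the effect of $X$ from $B$ and $Y$ by smoothing, and regresses one set of residuals on the other. Hamilton and Truong [11] studied this method with a local linear smoother and a full bandwidth matrix $H$, given in advance. The limiting distribution of the estimate $\hat\alpha_H$ does not involve $H$. This suggests that an analyst may try many matrices and report any one of them. The aim of this paper is to find exactly when that is so, and how large the distortion is otherwise.

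Root-$n$ results for particular data-driven smoothing parameters were obtained by Chen and Shiau [4] for splines and by Hong [12] for kernels. Escanciano, Jacho-Chávez and Lewbel [9] gave uniform expansions that allow random bandwidths in a wide class of semiparametric problems. See Einmahl and Mason [8] for uniform in bandwidth consistency of the smoothers themselves. These results give sufficient conditions. Armstrong and Kolesár [1] found the exact effect of searching over a scalar bandwidth when a curve is estimated at a point. There the leading term of the estimate depends on the bandwidth, which is not the case for $\hat\alpha_H$.

The dependence of $\hat\alpha_H$ on $H$ is carried by a bilinear form in the errors. For one smoothing parameter, such second-order terms were analyzed by Linton [13]. For series estimates, the term is negligible when the number of basis functions is $o(n)$ (Donald and Newey [6]), and it inflates the variance when that number is proportional to $n$ (Cattaneo, Jansson and Newey [3]).

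Under the conditions of Section 3, we find the maximum of the bilinear form, with its constant, over an arbitrary family of bandwidth matrices. The answer separates the scalar, diagonal and full parameterizations compared by Wand and Jones [17]. In particular, there are families in which every nonrandom choice gives the usual normal limit, while some data-driven choice is not even root-$n$ consistent. The reason is that thin ellipses of equal area and different orientations give nearly uncorrelated bilinear forms. We know of no earlier necessary and sufficient condition of this kind.

Section 2 defines the estimate and the entropy $\Lambda_n$. Section 3 states the results, and Section 4 contains the proofs.

## 2. METHOD

Let $(X_i,B_i,Y_i)$, $1\le i\le n$, be a random sample. Set $u(x)=E(B\mid X=x)$ and
$$\eta_i=B_i-u(X_i),\qquad \varepsilon_i=Y_i-\alpha B_i-m(X_i).$$
Write $\mathbf B,\mathbf Y,\mathbf U,\mathbf M,\eta,\varepsilon$ for the vectors with entries $B_i,Y_i,u(X_i),m(X_i),\eta_i,\varepsilon_i$. For a matrix $A$, let $A'$, $|A|$, $\|A\|$ and $\|A\|_F$ denote its transpose, determinant, operator norm and Frobenius norm.

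Fix an integer $r\ge1$. Throughout, the kernel is
$$K(v)=\frac{r+1}{\pi}(1-\|v\|^2)_+^r,\qquad v\in\mathbb R^2.$$
This covers the Epanechnikov, biweight and triweight kernels. A bandwidth matrix is a symmetric positive definite $2\times2$ matrix $H$. For $z\in\mathbb R^n$, let $(S_Hz)_i$ be the value at $X_i$ of an affine function $\ell$ minimizing
$$\sum_jK\big(H^{-1}(X_j-X_i)\big)\{z_j-\ell(X_j)\}^2 .$$
This value is unique for every design, because $X_i$ has positive weight. No trimming is used. Set
$$R_H=I-(I-S_H)'(I-S_H),\qquad \hat\alpha_H=\frac{\mathbf B'(I-R_H)\mathbf Y}{\mathbf B'(I-R_H)\mathbf B},$$
with $\hat\alpha_H=0$ if the denominator vanishes. This is the estimate of [11].

Let $\mathcal H_n$ be a nonempty, nonrandom family of bandwidth matrices. A *selector* is any measurable function $\hat H$ of the sample with values in $\mathcal H_n$. We measure the distance between bandwidth matrices by
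$$\rho(H,G)=\log\max\{\|H^{-1}G\|,\|G^{-1}H\|\}.$$
Thus $\rho(H,G)\le t$ means that each of the two elliptical windows lies in $e^t$ times the other. Call a set *separated* if its mutual distances exceed one. Let $N_n(k)$ be the largest size of a separated subset of $\{H\in\mathcal H_n:n|H|\le k\}$, and set
$$\Lambda_n=\sup_{k:\,N_n(k)\ge1}\frac{\log N_n(k)}{k}.$$
This quantity depends only on the family and on $n$.

## 3. RESULTS

The first two conditions concern the model.

*Condition 1.* The vector $X$ is bounded. The functions $m$ and $u$ have bounded continuous second partial derivatives on $\mathbb R^2$.

*Condition 2.* We have $E\eta_1^2\varepsilon_1^2>0$. For some $q>4$, both $E(|\eta_1|^q\mid X_1)$ and $E(|\varepsilon_1|^q\mid X_1,B_1)$ are bounded.

The next condition makes the bias and the second-order term negligible for each single matrix. It admits the bandwidth $h\sim n^{-1/6}$ that is optimal for $m$.

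*Condition 3.* Set $k_n=\inf_{\mathcal H_n}n|H|$ and $h_n=\sup_{\mathcal H_n}\|H\|$. Then $k_n\to\infty$ and $nh_n^8\to0$.

The last condition is needed only for exact constants and lower bounds.

*Condition 4.* The vector $X$ has a bounded density $f$, which is positive almost everywhere on a compact set $C_f$ and vanishes off it.

Set $\nu=E\eta_1^2$ and
$$Z_n=\frac1{\nu\sqrt n}\sum_i\eta_i\varepsilon_i,\qquad D_n(H)=\sqrt n(\hat\alpha_H-\alpha)-Z_n .$$
Then $Z_n$ converges in distribution to $N(0,\omega^2)$, where $\omega^2=\nu^{-2}E\eta_1^2\varepsilon_1^2$.

**THEOREM 1.** *Under Conditions 1–3 there is a constant $C$ such that*
$$\sup_{H\in\mathcal H_n}|D_n(H)|\le C\sqrt{\Lambda_n}+o_p(1).$$
*Hence, if $\Lambda_n\to0$, every sequence of selectors satisfies*
$$\sqrt n(\hat\alpha_{\hat H}-\alpha)\xrightarrow{d}N(0,\omega^2).\tag{3.1}$$

Theorem 1 is proved in subsection 4.1. The distribution of $X$ may be discrete or singular, and its support may have any shape.

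To state the main result, set $g_1(x)=E(\eta_1^2\mid X_1=x)$, $g_2(x)=E(\varepsilon_1^2\mid X_1=x)$, and let $L=2K-K*K$ be the twicing kernel. Under Condition 4, define positive constants $\gamma$ and $\kappa$ by
$$\gamma^2=\int L^2(v)\,dv\int_{C_f}g_1(x)g_2(x)\,dx,\qquad \kappa=\gamma/\nu .$$

**THEOREM 2.** *Under Conditions 1–4, for either choice of sign,*
$$\sup_{H\in\mathcal H_n}\{\pm D_n(H)\}=\kappa\sqrt{2\Lambda_n}+o_p(1+\sqrt{\Lambda_n}).\tag{3.2}$$
*Consequently, (3.1) holds for every sequence of selectors if and only if $\Lambda_n\to0$. If $\Lambda_n\to\lambda<\infty$ and $\Phi$ is the standard normal distribution function, then*
$$P\Big(\sup_{H\in\mathcal H_n}\sqrt n|\hat\alpha_H-\alpha|\le t\Big)\to\Big[2\Phi\Big(\frac{t-\kappa\sqrt{2\lambda}}{\omega}\Big)-1\Big]_+ .\tag{3.3}$$

The proof is in subsection 4.2. By (3.3), adding $\kappa\sqrt{2\lambda/n}$ to the half-width of the usual confidence interval gives asymptotically exact simultaneous coverage. If $\operatorname{var}(B\mid X)$ and $\operatorname{var}(Y\mid X,B)$ are constant, then $\kappa^2/\omega^2=\operatorname{area}(C_f)\int L^2$. The correction to the critical value then involves no unknown function.

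We next evaluate $\Lambda_n$ for the standard families. For $1/8<b<1/2$ and $k_n\le n^{1-2b}$, set
$$\mathcal F_n=\{H:\ n|H|\ge k_n,\ \|H\|\le n^{-b}\}.$$

**THEOREM 3.** *Suppose $k_n\to\infty$ and $\log k_n=o(\log n)$.*

(i) *For the multiples of the identity in $\mathcal F_n$, we have $\Lambda_n=O(1/k_n)$.*

(ii) *For the diagonal matrices in $\mathcal F_n$, we have $k_n\Lambda_n/\log\log n\to1$.*

(iii) *For the whole of $\mathcal F_n$, we have $k_n\Lambda_n/\log n\to1-2b$.*

The proof is in subsection 4.3. By (4.1) below, $\Lambda_n=O(k_n^{-1}\log n)$ for every family satisfying Condition 3. Hence, under Conditions 1, 2 and 4 and with $k_n\to\infty$, a search over scalar bandwidths is always harmless. A search over diagonal matrices is harmless exactly when $k_n/\log\log n\to\infty$, and a search over full matrices exactly when $k_n/\log n\to\infty$. If $k_n=o(\log n)$, the full search can destroy root-$n$ consistency.

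The last result shows that moments of order $2+\delta$, as assumed in [11], cannot replace Condition 2.

**THEOREM 4.** *Let $2<\beta<7/2$, $1/8<b<1-\beta/4$ and $0<a<2(1-b)/\beta-1/2$. Let $X,B,Y$ be independent, so that $\alpha=0$. Suppose $X$ is uniform on $[0,1]^2$, and $B$ and $Y$ are symmetric with $P(|B|>t)=P(|Y|>t)=t^{-\beta}$ for $t\ge1$. Take $\mathcal H_n=\mathcal F_n$ with $k_n=n^a$. Then $\Lambda_n\to0$, but there are selectors such that*
$$\liminf_nP(\sqrt n|\hat\alpha_{\hat H}|>t)\ge1/4\qquad\text{for every }t.$$

The proof is in subsection 4.4.

*Further Remarks.* 1. A family with one member has $\Lambda_n=0$. For our kernels and moments, Theorem 1 thus weakens the requirement $n|H|^2\to\infty$ of [11] to $n|H|\to\infty$. It also removes the design condition and the requirement $\|H\|^4/|H|\to0$.

2. The bound on $\|(I-S_H)\mathbf M\|$ in Lemma 5 of [11] lacks a factor $\sqrt n$. We therefore do not use the lemmas of that paper, and we assume $nh_n^8\to0$ to control the bias.

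3. We have not determined the smallest moment order for which Theorem 1 holds. Theorem 4 places it between $7/2$ and $4$.

## 4. PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on $H$ or on the design points. We write $P_n$ and $E_n$ for conditioning on all the pairs $(X_i,B_i)$. Balls of matrices are closed $\rho$-balls.

Two geometric facts will be used. First, under Condition 3 and for large $n$, the eigenvalues of each $H\in\mathcal H_n$ lie in $[1/n,1]$. So $\|H-G\|\le1/(2n)$ implies $\rho(H,G)<1$, and
$$N_n(k)\le Cn^3\qquad\text{for all }k.\tag{4.1}$$
In particular, any subfamily is covered by $Cn^3$ unit balls centered in it. Second, linear maps of the plane act transitively and isometrically on centered ellipses, and balls are compact. Hence a separated set has at most $C(t)$ members in any ball of radius $t$.

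The first lemma replaces the usual lower bound on the local Gram matrix. Its covering step is of the kind used by Stone [16] for nonnegative weights.

**LEMMA 1.** *Take any design points and any $H$. Write $v_i=H^{-1}X_i$, $S=S_H$ and $R=R_H$.*

(i) *$|S_{ij}|\le1$. Also $S_{ij}=0$ if $\|v_i-v_j\|\ge1$, and $R_{ij}=0$ if $\|v_i-v_j\|\ge2$.*

(ii) *For every disc $Q$ of radius $t$, $\ \sum_{i:v_i\in Q}\sum_j(S_{ij}^2+R_{ij}^2)\le C(t)$.*

(iii) *$\|S\|\le C$. If Condition 1 holds and $\|H\|\le1$, then*
$$\|S\|_F^2\le C/|H|,\qquad \|(I-S)\mathbf U\|+\|(I-S)\mathbf M\|\le C\sqrt n\|H\|^2.$$

*Proof.* Set $w_{ij}=(1-\|v_i-v_j\|^2)_+^r\le1$. Consider the vectors $s$ that vanish where $w_{ij}=0$ and satisfy $\sum_js_j\ell(X_j)=\ell(X_i)$ for all affine $\ell$. By the Gauss–Markov theorem, the $i$th row of $S$ is the unique minimizer of $\sum_js_j^2/w_{ij}$ among them. Comparison with the $i$th unit vector gives $|S_{ij}|\le1$. The rest of (i) follows from the support of $K$ and $R=S+S'-S'S$.

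Tile the $v$-plane by squares of diameter $1/2$. For a square $Q$, let $P$ be the ordinary least squares projection onto affine functions of the points in $Q$. If $v_i\in Q$, the $i$th row of $P$ is an admissible $s$, and $w_{ij}\ge(3/4)^r$ on its support. Thus
$$\sum_{i:v_i\in Q}\sum_jS_{ij}^2\le(4/3)^r\operatorname{tr}P\le3(4/3)^r.\tag{4.2}$$
This proves (ii) for $S$.

Let $J_Q$ be the set of $j$ with $v_j$ within distance one of $Q$. Each index belongs to at most $C$ such sets. By (4.2) and the Cauchy–Schwarz inequality,
$$\|Sz\|^2\le C\sum_Q\sum_{j\in J_Q}z_j^2\le C\|z\|^2 .$$
Since $S$ reproduces affine functions, the $i$th entry of $(I-S)\mathbf M$ is the $i$th row of $S$ applied to Taylor remainders of size at most $C\|H\|^2$. The same argument therefore gives $\|(I-S)\mathbf M\|^2\le C\|H\|^4\sum_Q\#J_Q\le Cn\|H\|^4$, and likewise for $\mathbf U$. As $X$ is bounded, at most $C/|H|$ squares are occupied. This proves (iii).

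Finally, let $\Pi$ and $\Pi^+$ be the coordinate projections on the points in a disc and in its unit neighborhood. Then $\|\Pi S'\|_F\le\|\Pi^+S\|_F$, so $\|\Pi R\|_F\le C\|\Pi^+S\|_F$. This proves (ii) for $R$. ∎

The minimum property in this proof also shows that $S_H$ is continuous in $H$. Suprema and nets may thus be taken in a countable dense set, and they are measurable. By (iii),
$$\|R_H\|\le C,\qquad\|R_H\|_F\le C\|S_H\|_F,\qquad\|R_H-R_G\|_F\le C\|S_H-S_G\|_F .$$

A *$\delta$-net* of a family is a subfamily containing, for each member $H$, some $G$ with $\|S_H-S_G\|_F\le\delta\sqrt n$. The next proof adapts the sampling argument of Dudley [7]. It uses Warren's bound [18], in the form given by Goldberg and Jerrum [10]: $s$ polynomials of degree at most $d$ in three variables take at most $C(ds)^3$ sign patterns, zeros included.

**LEMMA 2.** *There is $c_0=c_0(r)$ such that, for any design points and $0<\delta\le1/2$, every subset of a unit ball has a $\delta$-net of size at most $\delta^{-c_0}$.*

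*Proof.* Let $G$ be the center of the ball, and let $H_1,\dots,H_N$ in the ball have smoothers more than $\delta\sqrt n$ apart in Frobenius norm. It suffices to bound $N\ge2$.

Tile the plane by unit squares $Q$. Let $J_Q$ consist of the $j$ with $G^{-1}X_j$ within distance $e$ of $Q$. For all $H$ in the ball, the rows of $S_H$ with $G^{-1}X_i\in Q$ are supported in $J_Q$. Their total squared norm is at most $C$ by Lemma 1(ii).

Call $Q$ crowded if $\#J_Q>p$. There are at most $Cn/p$ crowded squares. Taking $p$ to be a large multiple of $\delta^{-2}$, their rows contribute at most $\delta^2n/2$ to any squared distance.

Let $\mathcal E$ be the set of $(i,j)$ with $G^{-1}X_i$ in an uncrowded $Q$ and $j\in J_Q$. Then $\#\mathcal E\le np$. Set $\theta=\delta/(2\sqrt p)$. Any two of the $N$ smoothers have mean squared difference at least $2\theta^2$ on $\mathcal E$. Their entries are bounded by one, so they differ by more than $\theta$ on a fraction at least $\theta^2/4$ of $\mathcal E$.

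Draw $T=\lceil8\theta^{-2}\log N\rceil$ elements of $\mathcal E$ independently and uniformly. Since $\binom N2e^{-T\theta^2/4}<1$, some draw distinguishes all pairs. The $N$ vectors of integers $\lfloor S_{H,ij}/\theta\rfloor$, indexed by that draw, are then distinct.

We count such vectors as functions of the three entries of $H^{-2}$. The sets of points with positive weight in the selected rows are determined by the signs of at most $Tp$ affine functions. This gives $C(Tp)^3$ possibilities. Fix one, and for each row choose a basis of the affine functions restricted to its set of points. By Cramer's rule, each selected entry is a ratio $P_1/P_2$ of polynomials of degree at most $3r$, with $P_2>0$. The integers are determined by the signs of $P_1-l\theta P_2$ for integers $|l|\le1+1/\theta$. This gives $C(T/\theta)^3$ possibilities. Hence
$$N\le C(Tp)^3(T/\theta)^3\le C\delta^{-36}(\log N)^6,$$
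and the lemma follows. ∎

Set $\tau=n^{1/q}\log n$, so that $\tau\le n^{1/4-c}$ for large $n$. Let $\bar\eta_i$ be $\eta_i1\{|\eta_i|\le\tau\}$ centered at its mean given $X_i$. Let $\bar\varepsilon_i$ be $\varepsilon_i1\{|\varepsilon_i|\le\tau\}$ centered at its mean given $(X_i,B_i)$. These variables are bounded by $2\tau$. By Condition 2, no observation is truncated with probability tending to one, and
$$\|\eta-\bar\eta\|+\|\varepsilon-\bar\varepsilon\|=O_p(\sqrt n\,\tau^{1-q})=o_p(1).\tag{4.3}$$
Set $s_j^2=E_n\bar\varepsilon_j^2\le C$, and define
$$z_H=R_H\bar\eta,\qquad T_H=n^{-1/2}z_H'\bar\varepsilon,\qquad V(H,G)=E_nT_HT_G=n^{-1}\sum_jz_{H,j}z_{G,j}s_j^2 .$$

**LEMMA 3.** *Under Conditions 1–3, with probability tending to one, all $H,G\in\mathcal H_n$ satisfy*
$$\|z_H\|_\infty\le C\tau\log n,\qquad \|z_H\|\le C(|H|^{-1/2}+\tau\log n),$$
$$\|z_H-z_G\|\le C(\|S_H-S_G\|_F+\tau\log n).$$
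*Moreover, uniformly on $\mathcal H_n$,*
$$D_n(H)=-\{\nu^{-1}+o_p(1)\}T_H+o_p(1).\tag{4.4}$$

*Proof.* A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [2, Theorem 6.10]. Let $\xi$ be $\bar\eta$ or $\bar\varepsilon$, and let $A$ be a matrix depending only on the $X_i$. Conditioning on the $X_i$ gives
$$\|A\xi\|\le C\|A\|_F+\|A\|\tau\log n$$
outside an event of probability $\exp(-\log^2n/32)$.

By (4.1) and Lemma 2, $\mathcal H_n$ has an $n^{-3}$-net of size at most $n^C$. For $H,G$ in this net, apply the inequality to $S_H$, $R_H$, $R_H-R_G$, the rows of $R_H$, and the vectors $\mathbf U'(I-R_H)$ and $\mathbf M'(I-R_H)$. Passing from the net to $\mathcal H_n$ changes each $\|A\xi\|$ by $O(1/n)$. The three stated bounds follow from Lemma 1.

Writing $R=R_H$, we have
$$\mathbf B'(I-R)(\mathbf M+\varepsilon)=\eta'\varepsilon-\eta'R\varepsilon+\mathbf U'(I-R)\varepsilon+\eta'(I-R)\mathbf M+\mathbf U'(I-R)\mathbf M .$$
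By Lemma 1(iii), (4.3) and the bounds just obtained, the last three terms are uniformly
$$O_p(\sqrt n\,h_n^2\tau\log n+nh_n^4+n^{-1})=o_p(\sqrt n).$$
By (4.3), $\eta'R\varepsilon=\sqrt nT_H+o_p(\sqrt n)$ uniformly. Also
$$\|(I-S_H)\mathbf B-\eta\|\le\|(I-S_H)\mathbf U\|+\|S_H\eta\|=O_p\big(\sqrt nh_n^2+\sqrt{n/k_n}+\tau\log n\big)=o_p(\sqrt n).$$
Thus $n^{-1}\mathbf B'(I-R_H)\mathbf B\to\nu$ uniformly in probability, and (4.4) follows. ∎

The next two lemmas identify the covariances $V(H,G)$ on
$$\mathcal H_n^0=\{H\in\mathcal H_n:n|H|\le1+\log^2n\}.$$
Here some windows may hold very few points, so we approximate the smoother at most locations and use Lemma 1 at the others.

**LEMMA 4.** *Assume Conditions 3 and 4. Let $\varphi_1,\varphi_2,\psi$ be bounded measurable functions on $\mathbb R^2$, with $\psi$ continuous. Then, uniformly on $\mathcal H_n^0$ in probability,*
$$\Gamma_H:=|H|\sum_{i,j}R_{H,ij}^2\,\varphi_1(X_i)\varphi_2(X_j)\,\psi\big(H^{-1}(X_i-X_j)\big)\to\Gamma:=\int_{C_f}\varphi_1\varphi_2\int L^2\psi .$$

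*Proof.* For $G\in\mathcal H_n^0$, set $\Delta_G=\sup_{\rho(H,G)\le1}|\Gamma_H-\Gamma|$. The $j$th column of $R_H$ is determined by the points $X_i$ with $\|H^{-1}(X_i-X_j)\|<2$. By Lemma 1(ii) and the symmetry of $R_H$, moving one design point changes $\Delta_G$ by at most $C|G|$. The bounded differences inequality gives
$$P(\Delta_G>E\Delta_G+t)\le\exp(-ct^2n/\log^4n).$$
By (4.1), it remains to show that $E\Delta_G\to0$ for every nonrandom sequence $G=G_n\in\mathcal H_n^0$. It suffices to do so along a further subsequence of any subsequence.

For $x\in\mathbb R^2$, write $v_i=H^{-1}(X_i-x)$, $k=n|H|$ and
$$F_H(x)=\sum_{i,j}K(v_j)R_{H,ij}^2\,\varphi_1(X_i)\varphi_2(X_j)\psi(v_i-v_j).$$
Then $\Gamma_H=\int F_H(x)\,dx$. By Lemma 1(ii), $|F_H|\le C$. Also $F_H(x)=0$ when $x$ is farther than $\|H\|$ from $C_f$.

Translation is continuous in $L^1$. We may therefore pass to a subsequence along which, for almost every $x$,
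$$\int_{\|v\|\le15}|(f\varphi)(x+Gv)-(f\varphi)(x)|\,dv\to0,\qquad\varphi\in\{1,\varphi_1,\varphi_2\}.$$
Fix such an $x$ with $f(x)>0$. Then
$$k^{-1}\sum_i\varphi(X_i)\phi(v_i)=f(x)\varphi(x)\int\phi+o_p(1),\tag{4.5}$$
uniformly over $\rho(H,G)\le1$ and over $\phi$ in any bounded equicontinuous family supported in $\|v\|\le5$. Indeed, for $H=G$ and one bounded function supported in $\|v\|\le15$, the mean converges and the variance is $O(1/k)$. Uniformity follows because the functions $\phi(H^{-1}G\,\cdot)$ are supported in that disc and form a totally bounded set in the supremum norm.

By (4.5), the local Gram matrices at points with $\|v_i\|\le4$, divided by $k$, converge uniformly to $f(x)\operatorname{diag}(1,\mu_2,\mu_2)$. Here $\mu_2>0$ is the second moment of a coordinate under $K$. For these $i$ and all $j$, we obtain $kS_{H,ij}=K(v_i-v_j)/f(x)+o_p(1)$. Applying (4.5) to $S_H'S_H$ gives
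$$kR_{H,ij}=L(v_i-v_j)/f(x)+o_p(1),\qquad\|v_j\|\le1,\ \|v_i\|\le3,\tag{4.6}$$
again uniformly. Two more applications, to the sums over $i$ and over $j$, show that $F_H(x)\to\varphi_1(x)\varphi_2(x)\int L^2\psi$ in probability, uniformly over $\rho(H,G)\le1$. For $x\notin C_f$, $F_H(x)$ is eventually zero. Dominated convergence now gives $E\Delta_G\to0$. ∎

**LEMMA 5.** *Assume Conditions 1–4. Let $\mathcal A_n\subset\mathcal H_n^0$ have at most $n^C$ members, possibly depending on the $X_i$. Uniformly over $H,G\in\mathcal A_n$,*
$$n|H|\,V(H,H)=\gamma^2+o_p(1),$$
*and, for each fixed $t\ge1$,*
$$n\sqrt{|H||G|}\,|V(H,G)|\le C_1e^{-t/2}+o_p(1)\qquad\text{if }\rho(H,G)\ge t,$$
*where $C_1$ does not depend on $t$.*

*Proof.* Set $I_j(H)=\{i:\|H^{-1}(X_i-X_j)\|<2\}$. Cover $\mathcal H_n^0$ by $Cn^3$ unit balls. Since $f$ is bounded, the binomial tail bound shows that, with probability tending to one, $\#I_j(H)\le\log^3n$ for all $j$ and all $H\in\mathcal H_n^0$. Condition on such a design.

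The term $z_{H,j}z_{G,j}s_j^2$ is bounded by $C\tau^2\log^3n$. It depends only on the $B_i$ with $i\in I_j(H)\cup I_j(G)$. Each of these index sets meets at most $4\log^6n$ others. So the terms can be split into $O(\log^6n)$ groups of independent variables. Hoeffding's inequality, applied in each group, gives
$$|V(H,G)-E\{V(H,G)\mid X_1,\dots,X_n\}|\le Cn^{-1/2}\tau^2\log^{10}n=o(\log^{-2}n)$$
outside an event of probability $Ce^{-c\log^2n}$. This holds simultaneously on $\mathcal A_n$ by the union bound.

If $i\ne l$, at least one of $i,l$ differs from $j$, so $\bar\eta_i\bar\eta_ls_j^2$ has conditional mean zero. Hence
$$nE\{V(H,G)\mid X_1,\dots,X_n\}=\sum_{i,j}R_{H,ij}R_{G,ij}c_{ij},\qquad c_{ij}=E(\bar\eta_i^2s_j^2\mid X_1,\dots,X_n).$$
The $c_{ij}$ are bounded. For $i\ne j$ they equal $g_1(X_i)g_2(X_j)+o(1)$ uniformly. Lemma 4, with $\psi$ concentrated near zero, shows that $|H|\sum_jR_{H,jj}^2=o_p(1)$ uniformly. Lemma 4 with $\psi=1$ then gives the first assertion.

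For the second, we may assume $\|G^{-1}H\|\ge e^t$. Let $y$ be a leading unit right singular vector of $G^{-1}H$. If $R_{H,ij}R_{G,ij}\ne0$, then $v=H^{-1}(X_i-X_j)$ satisfies $\|v\|<2$ and $e^t|y'v|\le\|G^{-1}Hv\|<2$. Choose $y_0$ within $e^{-t}$ of $y$ from a fixed finite set of unit vectors. Then $|y_0'v|\le4e^{-t}$.

Take a continuous $\psi$ with values in $[0,1]$, equal to one on this strip and zero off the strip of twice the width. Then $\int L^2\psi\le Ce^{-t}$. Apply Lemma 4 to these finitely many functions, with $\varphi_1=\varphi_2=1$. By the Cauchy–Schwarz inequality and $|G|\,\|R_G\|_F^2\le C$,
$$\sqrt{|H||G|}\sum_{i,j}|R_{H,ij}R_{G,ij}|\le Ce^{-t/2}+o_p(1).\qquad∎$$

### 4.1. Proof of Theorem 1

For each integer $j$ with $k_n\le j\le n$, partition $\{H\in\mathcal H_n:j-1<n|H|\le j\}$ into at most $N_n(j)$ blocks, each contained in a unit ball. In each block take $\delta_l$-nets of size at most $(2^lj)^{c_0}$, where
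$$\delta_l=2^{-l}/j,\qquad0\le l\le l_n=\lceil5\log n\rceil .$$
Let $\pi_lH$ be an approximation to $H$ in the $l$th net. For nonempty blocks, set
$$t_{j,l}=\log N_n(j)+(2c_0+2)\log(2^lj).$$
Then $t_{j,l}\le C\log n$ by (4.1), and $t_{j,l}\le j\Lambda_n+C(l+\log j)$.

If $z$ depends only on the pairs $(X_i,B_i)$, Bernstein's inequality gives
$$P_n\Big(|z'\bar\varepsilon|>\big(2t\textstyle\sum_iz_i^2s_i^2\big)^{1/2}+2\tau\|z\|_\infty t\Big)\le2e^{-t}.$$
Apply this to all $z_{\pi_0H}$ with $t=t_{j,0}$, and to all $z_{\pi_lH}-z_{\pi_{l-1}H}$ with $t=t_{j,l}$. Each block has at most $(2^lj)^{2c_0}$ such vectors at level $l$. The total exceptional probability is therefore at most
$$2\sum_{j\ge k_n}\sum_{l\ge0}(2^lj)^{-2}\to0 .$$

By Lemma 3, $n^{-1/2}\|z_{\pi_lH}-z_{\pi_{l-1}H}\|\le C(\delta_l+n^{-1/2}\tau\log n)$. Since $2^{-l_n}\le n^{-3}$, the difference $T_H-T_{\pi_{l_n}H}$ is uniformly $o(1)$. Summing the increments, we find with probability tending to one that
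$$|T_H|\le\sqrt{2t_{j,0}V(\pi_0H,\pi_0H)}+C\sum_{l\ge1}\delta_l\sqrt{t_{j,l}}+Cn^{-1/2}\tau^2\log^3n+o(1).$$
The sum is at most $Cj^{-1}\sqrt{j\Lambda_n+\log j}$. Thus, uniformly on $\mathcal H_n$,
$$|T_H|\le\sqrt{2t_{j,0}V(\pi_0H,\pi_0H)}+o_p(1+\sqrt{\Lambda_n}).\tag{4.7}$$
By Lemma 3 and the definition of $t_{j,0}$,
$$V(\pi_0H,\pi_0H)\le C/j+Cn^{-1}\tau^2\log^2n,\qquad t_{j,0}/j\le\Lambda_n+o(1).\tag{4.8}$$
Hence $\sup|T_H|\le C\sqrt{\Lambda_n}+o_p(1)$. Theorem 1 now follows from (4.4). ∎

### 4.2. Proof of Theorem 2

*Upper bound.* If $j>1+\log^2n$, the first term in (4.7) is uniformly $o_p(1)$, by (4.8) and $t_{j,0}\le C\log n$. For the remaining $j$, apply Lemma 5 to the union of the nets at level zero. It gives $V(\pi_0H,\pi_0H)\le\{\gamma^2+o_p(1)\}/(j-1)$. Therefore
$$\sup_{\mathcal H_n}|T_H|\le\gamma\sqrt{2\Lambda_n}+o_p(1+\sqrt{\Lambda_n}).\tag{4.9}$$

*Lower bound.* When $\Lambda_n\to0$, (3.2) follows from Theorem 1. By passing to subsequences, we may thus assume $\inf_n\Lambda_n>0$.

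Choose $k=k(n)$ with $\log N_n(k)\ge(1-1/n)k\Lambda_n>0$. Then $k\ge k_n$, so $N_n(k)\to\infty$. By (4.1), $k=O(\log n)$.

Fix a large $t$. By the second geometric fact, there is a nonrandom set $\mathcal A_n\subset\mathcal H_n$ of $p$ matrices, where $N_n(k)/C(t)\le p\le N_n(k)$, with $n|H|\le k$ and mutual distances at least $t$. Set
$$W_H=T_H/\sqrt{V(H,H)},\qquad\theta=2C_1\gamma^{-2}e^{-t/2}<1 .$$
By Lemma 5, with probability tending to one, the conditional correlations between distinct $W_H$, $H\in\mathcal A_n$, are at most $\theta$.

We use the following case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato [5]. Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\mathbb R^p$, $p\ge3$, with coordinates bounded by $b_n\ge1$. Suppose each coordinate of $n^{-1/2}\sum_j\zeta_j$ has variance one. Then this sum and the Gaussian vector with the same covariance give probabilities to any rectangle that differ by at most $C\{b_n^2\log^7(pn)/n\}^{1/6}$.

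Apply this under $P_n$, with coordinates $z_{H,j}\bar\varepsilon_j/\sqrt{V(H,H)}$. By Lemmas 3 and 5, we may take $b_n=C\tau^2\log^{3/2}n$, so the error tends to zero. By Slepian's inequality, the Gaussian maximum is stochastically at least
$$\sqrt\theta\,\xi_0+\sqrt{1-\theta}\,\max_{1\le i\le p}\xi_i=\{1+o_p(1)\}\sqrt{2(1-\theta)\log p},$$
where the $\xi_i$ are independent standard normal variables. The same argument applies to $-W_H$.

Now $V(H,H)\ge\{\gamma^2+o_p(1)\}/k$ on $\mathcal A_n$, and $k^{-1}\log p=\{1+o(1)\}\Lambda_n$. Consequently,
$$\max_{H\in\mathcal A_n}(\pm T_H)\ge\{1-o_p(1)\}\,\gamma\sqrt{2(1-\theta)\Lambda_n}.\tag{4.10}$$
Since $\theta\to0$ as $t\to\infty$, (3.2) follows from (4.4), (4.9) and (4.10).

If $\Lambda_n$ does not tend to zero, take a subsequence on which it is bounded away from zero. On it, let $\hat H$ maximize $\hat\alpha_H$ over $\mathcal A_n$. By (4.4) and (4.10), $\sqrt n(\hat\alpha_{\hat H}-\alpha)\ge Z_n+c$ with probability tending to one. So (3.1) fails. The converse is Theorem 1.

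Finally, if $\Lambda_n\to\lambda<\infty$, then (3.2) gives
$$\sup_{\mathcal H_n}\sqrt n|\hat\alpha_H-\alpha|=|Z_n|+\kappa\sqrt{2\lambda}+o_p(1),$$
which implies (3.3). ∎

### 4.3. Proof of Theorem 3

Set $h=n^{-b}$ and $\chi=nh^2/k_n$, so that $\log\chi=(1-2b+o(1))\log n$. Describe $H$ by its eigenvalues $\lambda_1\ge\lambda_2$ and the angle of its major axis. If $H\in\mathcal F_n$ and $n|H|\le k$, then $\log|H|$ lies in an interval of length $\log(k/k_n)$. Also $\log\lambda_1$ lies in an interval of length $\frac12\log\chi$, and $\lambda_1/\lambda_2\le\chi$.

Changing both log eigenvalues by at most $t$ moves $H$ by at most $t$. If $G$ is obtained from $H$ by a rotation through the angle $\vartheta$, direct calculation gives
$$(\lambda_1/\lambda_2)|\sin\vartheta|\le e^{\rho(H,G)}\le1+(\lambda_1/\lambda_2)|\sin\vartheta|.\tag{4.11}$$
Use a grid of spacing $c$ in $\log|H|$ and $\log\lambda_1$, and of spacing $c/\chi$ in the angle. For small $c$ its cells have diameter at most one. Therefore
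$$N_n(k)\le C\{1+\log(k/k_n)\}\,Q_n,$$
where $Q_n$ is $1$, $\log\chi$ and $\chi\log\chi$ in cases (i), (ii) and (iii), respectively. It follows that $\Lambda_n\le(\log Q_n+C)/k_n$. This proves (i) and the upper bounds in (ii) and (iii).

The matrices $\sqrt{k_n/n}\,\operatorname{diag}(e^{2s},e^{-2s})$, for integers $0\le s\le\frac14\log\chi$, belong to $\mathcal F_n$ and are separated. Thus $N_n(k_n)\ge c\log\chi$ in case (ii).

By (4.11), the rotations of $\operatorname{diag}(h,k_n/(nh))$ through multiples of $6/\chi$ in $[0,\pi/2]$ are separated. Thus $N_n(k_n)\ge c\chi$ in case (iii). The lower bounds follow from $\Lambda_n\ge k_n^{-1}\log N_n(k_n)$. ∎

### 4.4. Proof of Theorem 4

Here $\eta=\mathbf B$ and $\varepsilon=\mathbf Y$. The assumptions imply $a<1-2b$, and (4.1) gives $\Lambda_n\to0$.

Set $h=n^{-b}$ and $p=\lceil n^b\log n\rceil$. Let $I$ index the $p$ largest $|B_i|$ with $i\le n/2$, and let $J$ index the $p$ largest $|Y_j|$ with $j>n/2$. With probability tending to one, all these values exceed $y_n=\{n/(4p)\}^{1/\beta}$.

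Since $L(0)=2K(0)-\int K^2\ge K(0)>0$, there is $\theta\in(0,1)$ such that $L(v)\ge L(0)/2$ for $\|v\|\le\theta$. Count the pairs $(i,j)\in I\times J$ with $X_j\in[1/4,3/4]^2$ and $\|X_i-X_j\|\le\theta h$. The count has mean of order $p^2h^2\to\infty$ and variance $O(p^2h^2+p^3h^4)$. As $p^3h^4\to0$, such a pair exists with probability tending to one. For the same reason, with probability tending to one no three points indexed by $I\cup J$ lie within distance $10h$ of each other.

Take the first such pair $(i,j)$. Let $\hat H\in\mathcal F_n$ have eigenvalue $h$ in the direction $X_i-X_j$ and determinant $k_n/n$. If there is no pair, use a fixed member of $\mathcal F_n$.

Condition on $\mathbf B$, $\mathbf Y$ and the points indexed by $I\cup J$. Then $\hat H$ is fixed, and the other $n-2p$ points are independent and uniform. Hence (4.5), and with it (4.6), holds at $x=X_j$ with $H=\hat H$ and $f=\varphi=1$. The two fixed points near $x$ contribute only $O(1/k_n)$ to (4.5). Since $\|\hat H^{-1}(X_i-X_j)\|\le\theta$, we obtain $R_{\hat H,ij}\ge c/k_n$ with probability tending to one.

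The selector does not depend on the signs of the $B_l$ and $Y_l$. Condition on everything except the signs of $B_i$ and $Y_j$. In $\mathbf B'(I-R_{\hat H})\mathbf Y$, the product of these two signs has coefficient $-R_{\hat H,ij}|B_iY_j|$. So at least one of the four equally likely sign choices gives
$$|\mathbf B'(I-R_{\hat H})\mathbf Y|\ge cy_n^2/k_n .$$
By Lemma 1, the denominator of $\hat\alpha_{\hat H}$ is at most $C\|\mathbf B\|^2$, which is at most $Cn$ with probability tending to one. Thus, with probability at least $1/4-o(1)$,
$$\sqrt n|\hat\alpha_{\hat H}|\ge c\,n^{2(1-b)/\beta-1/2-a}(\log n)^{-2/\beta}\to\infty .\qquad∎$$
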